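# A Short Proof of Certified Robustness from Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

PixelDP, the defense of Lecuyer et al., certifies a prediction against norm-bounded attacks when its expected score leads the others by a margin that depends on two privacy parameters, $\epsilon$ and $\delta$. Its correctness proof passes through the Gaussian mechanism theorem, post-processing, and a stability bound for expectations. Later analyses use optimal hypothesis tests or an extremal property of half-spaces. This paper proves the guarantee, with the original constants, from one observation: after adding $\delta/(e^\epsilon-1)$ to every expected score, an attack can change each score by a factor of at most $e^\epsilon$. For an arbitrary private scoring function this takes one integral, and for a Gaussian noise layer it takes one derivative. The certificate then follows in one line.

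## I. Introduction

A small, deliberately chosen change to an image can alter the label that a neural network gives it [2]. A *certified defense* accompanies its prediction with a proof that no change below a given size can do so. Lecuyer, Atlidakis, Geambasu, Hsu, and Jana [1] obtained such a defense from differential privacy (DP). Their main theorem says that if the scores are $(\epsilon,\delta)$-DP in the input, and the top two expected scores $a$ and $b$ satisfy
$$a>e^{2\epsilon}b+(1+e^\epsilon)\delta,$$
then the prediction is robust. They obtain private scores by placing a noise layer in the network.

Most of the work behind this guarantee is due to $\delta$. It has to be carried through the comparison of scores, and it has to be extracted from a Gaussian tail, a step for which [1] relies on the Gaussian mechanism theorem [3, Theorem A.1]. We handle both tasks by adding the constant $\kappa=\delta/(e^\epsilon-1)$ to the scores. This shift has been used before to iterate DP bounds in work on data poisoning [8], [9]. Here it is the starting point of the proof.

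§II proves the main theorem for every DP scoring function. After the shift, both DP and the margin condition are statements about ratios, and $\delta$ disappears from the argument.

§III contains the main simplification. Under Gaussian noise, the derivative of a shifted score is at most a constant times the score itself. This proves the certificate for PixelDP networks without any theorem about privacy, any tail estimate, or any search for a worst-case classifier.

§IV compares the proof with earlier ones, §V discusses its scope, and §VI credits the ideas it uses.

## II. DP-Robustness Connection

### A. Adversarial ML Background

A *randomized scoring function* $A$ maps an input $x\in\mathbb R^d$ to a random vector $A(x)\in[0,1]^K$, with one score per label. The classifier is
$$f(x)=\arg\max_j \mu_j(x),\qquad \mu_j(x)=\mathbb E\,A_j(x).$$

Fix a $p$-norm and an attack size $L>0$. Call $x$ and $x'$ *neighbors* if $\|x-x'\|_p\le L$. Label $k$ is *robust at $x$* if $\mu_k(x')>\mu_i(x')$ for every neighbor $x'$ of $x$ and every $i\ne k$.

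### B. DP Background

Let $\epsilon>0$ and $\delta\in[0,1]$. The function $A$ is *$(\epsilon,\delta)$-DP* if
$$P(A(x)\in S)\le e^\epsilon P(A(x')\in S)+\delta$$
for all neighbors $x,x'$ and all measurable sets $S$. Put
$$\kappa=\frac{\delta}{e^\epsilon-1}.$$
Since $\delta=e^\epsilon\kappa-\kappa$, the definition reads
$$P(A(x)\in S)+\kappa\le e^\epsilon\big(P(A(x')\in S)+\kappa\big).\tag{1}$$
We call $s_j=\mu_j+\kappa$ the *shifted score* of label $j$. Shifting does not change the order of the labels.

### C. The Robustness Condition

**Proposition 1 (Robustness Condition; [1, Proposition 1]).** *Let $A$ be $(\epsilon,\delta)$-DP. Label $k$ is robust at $x$ whenever*
$$\mu_k(x)>e^{2\epsilon}\max_{i\ne k}\mu_i(x)+(1+e^\epsilon)\delta.\tag{2}$$

*Proof.* Since $s_j(x)=\int_0^1\big(P(A_j(x)>t)+\kappa\big)\,dt$, inequality (1) gives
$$e^{-\epsilon}s_j(x)\le s_j(x')\le e^\epsilon s_j(x)\tag{3}$$
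for every label $j$ and neighbor $x'$. Since $(1+e^\epsilon)\delta=e^{2\epsilon}\kappa-\kappa$, condition (2) says that $s_k(x)>e^{2\epsilon}s_i(x)$ for all $i\ne k$. Hence
$$s_k(x')\ \ge\ e^{-\epsilon}s_k(x)\ >\ e^{\epsilon}s_i(x)\ \ge\ s_i(x').\qquad\blacksquare\tag{4}$$

## III. PixelDP Certified Defense

### A. Architecture

A PixelDP network has the form
$$A(x)=h\big(g(x)+W\big).$$
The layers before the noise form a map $g:\mathbb R^d\to\mathbb R^m$ with $\|g(x)-g(x')\|_q\le\Delta\|x-x'\|_p$ for some $\Delta>0$. The layers after the noise form an arbitrary measurable map $h:\mathbb R^m\to[0,1]^K$. An attack moves $g(x)$ by at most $D=\Delta L$. The noise $W$ has one of the two distributions prescribed in [1].

- **Laplace** ($q=1$, $\delta=0$). The density of $W$ is proportional to $e^{-\epsilon\|w\|_1/D}$.
- **Gaussian** ($q=2$, $\epsilon\le1$, $0<\delta\le1$). Here $W=\sigma Z$ with $Z$ standard normal in $\mathbb R^m$, where $\sigma=cD/\epsilon$ and $c=\sqrt{2\ln(1.25/\delta)}$.

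### B. Noise Layer

The deduction of (4) from (2) needs only (3), and we can prove (3) directly from the noise.

**Lemma 1 (Shifted Score Stability).** *Let $H:\mathbb R^m\to[0,1]$ be measurable, and let $s(u)=\mathbb E\,H(u+W)+\kappa$. For either noise distribution,*
$$s(u')\le e^\epsilon s(u)\quad\text{whenever }\|u-u'\|_q\le D.$$

*Proof.* For Laplace noise, $\kappa=0$. By the triangle inequality, the density of $u'+W$ is at most $e^\epsilon$ times that of $u+W$. Integrate against $H$.

For Gaussian noise, fix a unit vector $v$. Let $N=\langle v,Z\rangle$, a standard normal variable, and abbreviate $H(u+\sigma Z)$ to $H$. Because $H$ is bounded, we may differentiate the Gaussian density under the integral sign:
$$\sigma\,\partial_v s(u)=\mathbb E[NH].$$
We have $NH\le cH$ when $N\le c$, and $NH\le N$ when $N>c$. Therefore
$$\sigma\,\partial_v s(u)\ \le\ c\,\mathbb E H+\int_c^\infty \frac{t\,e^{-t^2/2}}{\sqrt{2\pi}}\,dt\ =\ c\,\mathbb E H+\frac{\delta}{1.25\sqrt{2\pi}}.\tag{5}$$
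The last term is at most $\delta/3$. Moreover $\delta/3\le c\kappa$, because $c\ge\sqrt{2\ln1.25}>2/3$ and $\kappa\ge\delta/(e-1)>\delta/2$. So
$$\sigma\,\partial_v s\le c\,s.$$
As $s\ge\kappa>0$, the slope of $\ln s$ is at most $c/\sigma=\epsilon/D$ in every direction. Thus $\ln s(u')-\ln s(u)\le\epsilon$. $\blacksquare$

**Corollary 1 (Network Certificate).** *In a PixelDP network, condition (2) implies that $k$ is robust at $x$. The network is also $(\epsilon,\delta)$-DP.*

*Proof.* Apply Lemma 1 to the points $g(x)$ and $g(x')$, in both orders. Taking $H=h_j$ gives (3), and hence (4). Taking $H$ to be the indicator of $h^{-1}(S)$ gives (1). $\blacksquare$

The privacy of the noise layer is thus a by-product. The proof of the certificate does not use it.

### C. Certified Prediction Procedure

In practice $\mu_j(x)$ is estimated by the mean $\hat\mu_j$ of $n$ independent runs of $A(x)$, and the test is applied to confidence bounds.

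**Proposition 2 (Generalized Robustness Condition; [1, Proposition 2]).** *Let $A$ be $(\epsilon,\delta)$-DP. Suppose that, with probability at least $\eta$, the random bounds $\mu_j^{lb}\le\mu_j(x)\le\mu_j^{ub}$ hold for all $j$. Then, with probability at least $\eta$, any label $k$ that passes the test*
$$\mu_k^{lb}>e^{2\epsilon}\max_{i\ne k}\mu_i^{ub}+(1+e^\epsilon)\delta\tag{6}$$
*is robust at $x$.*

*Proof.* When the bounds hold, (6) implies (2). $\blacksquare$

For example, Hoeffding's inequality [13] says that a mean of $n$ independent $[0,1]$-valued variables differs from its expectation by more than $w$ with probability at most $2e^{-2nw^2}$. By a union bound over the labels, one may use
$$\hat\mu_j\pm\sqrt{\frac1{2n}\ln\frac{2K}{1-\eta}}.\tag{7}$$

For a fixed network, the event that the bounds hold does not involve $\epsilon$, $\delta$, or $L$. On that event the conclusion holds for all admissible triples at once. One may therefore search for a large certified attack size after seeing the samples, as [1] does.

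## IV. Evaluation

We assess the proof through three questions.

**Q1: Is any strength lost?** No. Proposition 1 covers every DP scoring function, with hard or soft scores, any number of labels, any norm and attack size, and the original margin. Its proof uses only the symmetry of the neighbor relation, and the scores need not sum to one. Lemma 1 covers both noise distributions over the parameter range of [1], with the same constant $1.25$.

**Q2: What work is removed?** The table lists what each approach needs in order to get from a Gaussian noise layer to a certificate.

| Approach | Steps |
|---|---|
| Classical DP [1], [3] | Compute the privacy loss, reduce to one dimension, bound its tail and solve for $\sigma$; then post-processing, expectation stability, and a comparison with additive errors |
| Optimal tests [4] | Neyman–Pearson lemma, worst-case half-spaces, and their probabilities in terms of normal quantiles |
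| Lipschitz quantiles [5] | Differentiate the density, maximize the derivative over all functions with a given mean, and differentiate the normal quantile function |
| $f$-DP [7] | Trade-off functions, the trade-off theorem for Gaussians, post-processing, and two hypothesis tests |
| This paper | Differentiate the density, split at $N=c$, and apply (4) |

The three middle approaches yield a sharper Gaussian certificate than (2). To recover the statement of [1] from them, one must also compare the two certificates. The arguments of [4] and [5] are specific to Gaussian noise and do not give Proposition 1.

**Q3: What work remains?** For Proposition 1 in isolation, the original proof was already short and our saving is modest. We keep its integral over thresholds and its two comparisons, and remove the additive error terms. The larger saving is in the guarantee for networks, where Lemma 1 replaces the mechanism theorems, post-processing, and the expectation lemma together.

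Neither direction of the DP inequality can be dropped from Proposition 1. Take $e^\epsilon=2$, $\delta=0$, and one-hot scores on 16 labels. Let the label distribution at $x$ be $\pi=\frac1{20}(5,1,\dots,1)$, which satisfies (2). The distribution $\pi'=\frac1{20}(3,3,1,\dots,1)$ satisfies $\pi\le2\pi'$. The distribution $\pi''=\frac1{20}(1,2,2,2,2,1,\dots,1)$ satisfies $\pi''\le2\pi$. Label 1 loses its lead in both.

## V. Analysis

Two points about the guarantee deserve comment.

First, the shift explains the form of (2). An attack moves each $\ln s_j$ by at most $\epsilon$, and (2) says exactly that the winner leads by more than $2\epsilon$ on this scale. The shift also explains why the Gaussian proof is short. Without it, the logarithm of a Gaussian-smoothed score can have unbounded slope as the score tends to zero. Adding $\kappa$ removes that obstruction, so Gaussian noise satisfies the same ratio bound as Laplace noise.

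Second, Proposition 2 bounds the probability of issuing a false certificate for the expected-score classifier $f$. This is the interpretation discussed in the Analysis section of [1]. The wording of the proposition there could also be read as a promise about empirical means recomputed at the attacked input, with the same confidence $\eta$. That reading is false, as the Appendix shows.

## VI. Related Work

**DP-Based Certificates.** The defense, Propositions 1 and 2, and the use of the threshold integral in this setting are due to Lecuyer et al. [1]. Recent treatments retain their expectation lemma [14, §13.4], [15]. Lyu et al. [7] extend the connection to $f$-DP and use it to certify adaptive defenses.

**The Shift.** Ma, Zhu, and Hsu [8] add $\delta/(e^\epsilon-1)$, scaled by a bound on the cost, to solve the recurrence that arises when the expectation lemma is applied to several poisoned records. Xie et al. [9, Theorem 2] certify a number of adversarial users that, in our notation, is $\frac1{2\epsilon}\ln(s_k/s_i)$ for the runner-up $i$. They derive it by combining condition (2) with group privacy. The shift and the ratio form of the margin are therefore not new. Our contribution is to observe that the same shift absorbs the remainder in (5), so that it carries the entire proof.

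**Gaussian Smoothing.** Cohen, Rosenfeld, and Kolter [4] found the optimal Gaussian radius, which remains the better choice in practice. Salman et al. [5] and Levine, Singla, and Feizi [6] express it as a Lipschitz property of the normal quantile of the score. The proof in [5] is the closest to Lemma 1. We take from it the plan of bounding the derivative of a transformed score through Stein's identity [12]. Where it finds the exact maximum of $\mathbb E[NH]$ given $\mathbb EH$, we need only the affine bound (5).

**The Gaussian Mechanism.** The standard proof of the calibration with constant $1.25$ bounds the tail of the privacy loss [3]. A shorter tail argument is available with a different calibration [11], and Balle and Wang [10] determine the exact noise level required. We know of no earlier proof of the classical calibration by the differential inequality of Lemma 1.

## VII. Conclusion

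Adding $\delta/(e^\epsilon-1)$ to the expected scores reduces PixelDP's certificate to a comparison of ratios. The ratio bound follows from the definition of DP by one integration, and from a Gaussian noise layer by one differentiation. This gives a short, self-contained proof of the guarantee with its original constants.

## References

[1] M. Lecuyer, V. Atlidakis, R. Geambasu, D. Hsu, and S. Jana. Certified robustness to adversarial examples with differential privacy. *IEEE S&P*, 2019. arXiv:1802.03471.

[2] C. Szegedy et al. Intriguing properties of neural networks. *ICLR*, 2014.

[3] C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 2014.

[4] J. Cohen, E. Rosenfeld, and J. Z. Kolter. Certified adversarial robustness via randomized smoothing. *ICML*, 2019. arXiv:1902.02918.

[5] H. Salman, G. Yang, J. Li, P. Zhang, H. Zhang, I. Razenshteyn, and S. Bubeck. Provably robust deep learning via adversarially trained smoothed classifiers. *NeurIPS*, 2019. arXiv:1906.04584.

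[6] A. Levine, S. Singla, and S. Feizi. Certifiably robust interpretation in deep learning. Preprint, 2019.

[7] S. Lyu, S. Shaikh, F. Shpilevskiy, E. Shelhamer, and M. Lécuyer. Adaptive randomized smoothing: Certified adversarial robustness for multi-step defences. *NeurIPS*, 2024. arXiv:2406.10427.

[8] Y. Ma, X. Zhu, and J. Hsu. Data poisoning against differentially-private learners: Attacks and defenses. *IJCAI*, 2019. arXiv:1903.09860.

[9] C. Xie, Y. Long, P.-Y. Chen, Q. Li, A. Nourian, S. Koyejo, and B. Li. Unraveling the connections between privacy and certified robustness in federated learning against poisoning attacks. *CCS*, 2023. arXiv:2209.04030.

[10] B. Balle and Y.-X. Wang. Improving the Gaussian mechanism for differential privacy: Analytical calibration and optimal denoising. *ICML*, 2018. arXiv:1805.06530.

[11] A. Nikolov, K. Talwar, and L. Zhang. The geometry of differential privacy: The sparse and approximate cases. *STOC*, 2013. arXiv:1212.0297.

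[12] C. Stein. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 1981.

[13] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

[14] Z. Zhao. From approximation to emergence: A theory of deep learning. arXiv:2607.01311, 2026.

[15] J. Yan, W. Huang, Q. Zhang, Y. Bai, and S. Zhang. Revisiting certified defense with differential privacy on vision transformers. arXiv:2609.31310, 2026.

## Appendix: Recomputed Empirical Scores

The two examples below show why Proposition 2 concerns expected scores. Neither is needed for the proofs above. Both use two labels and the intervals (7).

**Fresh Draws.** Let $A$ ignore its input. It returns $(1,0)$ with probability $\frac12+\frac3{2\sqrt n}$ and $(0,1)$ otherwise, where $n>9$. This function is $(1/n,0)$-DP. Take $1-\eta=4e^{-18}<10^{-7}$, so that the intervals have half-width $3/\sqrt n$.

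Label 1 passes (6) exactly when $\hat\mu_1$ exceeds a threshold of the form $\frac12+\frac3{\sqrt n}+O(1/n)$. By the central limit theorem, the probability of this tends to $\Phi(-3)$, where $\Phi$ is the standard normal distribution function. An independent estimate at a fixed neighbor prefers label 2 with probability also tending to $\Phi(-3)$. So a certificate is issued and then contradicted with probability tending to $\Phi(-3)^2>10^{-6}>1-\eta$.

**Reused Draws.** Take a Gaussian network with $p=2$ and $g$ the identity. Let $h$ vote for label 2 on an open dense set $U$, and for label 1 elsewhere. Fix parameters with $(1+e^\epsilon)\delta<1$, and take $n$ large enough that a unanimous vote passes (6).

The set $U$ can have arbitrarily small Lebesgue measure. Hence all the points $x+W_1,\dots,x+W_n$ miss it with probability as close to one as desired, in which case label 1 is certified. However, $\bigcap_{t=1}^n(U-W_t)$ is open and dense, so it contains a neighbor of $x$. At that neighbor, the same $n$ draws all vote for label 2.
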